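# Minimax-Optimal Learning of Correlated Equilibria in Extensive-Form Games

Claude

*Autonomous unpublished manuscript*

## Abstract

The $K$-EFCE of Song, Mei and Bai (2022) is a correlated equilibrium for imperfect-information games in which a player keeps receiving recommendations until she has deviated $K$ times. Their algorithm learns an $\varepsilon$-approximate $K$-EFCE from $\widetilde O(m\binom HK^2XA^{K+1}/\varepsilon^2)$ episodes of bandit feedback, up to factors polynomial in $H$. Here $m$ is the number of players, and each player has $X$ information sets, $A$ actions and $H$ decisions. The accompanying lower bound is $\Omega(XA/\varepsilon^2)$.

This paper determines the minimax sample complexity for every $K\ge1$. For total rewards in $[0,1]$, we give an uncoupled polynomial-time algorithm that learns a $K$-EFCE for all $K$ at once in $O(HXA^2\log(mHXA)/\varepsilon^2)$ episodes. It also has $K$-EFCE regret $\widetilde O(\sqrt{HXA^2T})$ against adversarial opponents. We then prove that $\widetilde\Omega(HXA^2/\varepsilon^2)$ episodes are necessary, already for $K=1$ and even for a centralized learner that sees every player's rewards. The lower bound uses polylogarithmically many players and holds for all $\varepsilon$ below an inverse-polylogarithmic threshold.

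## 1 Introduction

We study how many episodes of play are needed to learn a correlated equilibrium of an Imperfect-Information Extensive-Form Game (IIEFG). In an Extensive-Form Correlated Equilibrium (EFCE; von Stengel and Forges, 2008), a mediator privately recommends one action at a time and stops advising a player who disobeys. Song, Mei and Bai (2022) introduced the stricter $K$-EFCE, in which advice continues until the $K$-th deviation. They also gave the first sample complexity bound for learning it from bandit feedback.

Their bound exceeds the known lower bound in several ways. It grows exponentially in $K$. It is linear in the number of players, because the players explore in turn while the others stand still, which also prevents a regret guarantee. Finally, even at $K=1$ it is quadratic in the number of actions, whereas the lower bound is linear.

The exponential factor can be avoided by an observation of von Stengel and Forges, spelled out by Zhang and Sandholm (2024): the mediator can give uninformative advice after the first deviation. The other gaps do not yield to this observation. In particular, Bai et al. (2022b) achieve a rate linear in $A$ for the weaker *trigger gap*, which leaves open whether the same is possible for the $K$-EFCE gap.

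We close these gaps up to logarithmic factors. Our contributions are as follows.

- We give an algorithm whose $K$-EFCE regret under bandit feedback is at most $7\sqrt{HXA^2T\iota}$, where $\iota$ is a log factor, simultaneously for all $K$ (Section 4). In self-play it needs $\widetilde O(HXA^2/\varepsilon^2)$ episodes. This improves on the result of Song et al. by a factor $mH\binom HK^2A^{K-1}$ for $1\le K\le H$. It also improves by a factor $mH^3$ on the combination of their result with the observation above.
- We prove a matching lower bound for every $K\ge1$ (Section 5). It applies to all algorithms, including centralized ones with unlimited computation. Thus the quadratic dependence on $A$ is intrinsic, and so is the factor $H$ in general game trees.
- Technically, the lower bound rests on a new game in which *every* approximate correlated equilibrium makes the players complete a long hidden search. This construction may be useful elsewhere.

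| Result | Equilibrium | Episodes, up to logarithms | Regret bound |
|---|---|---|---|
| Song et al. (2022) | $K$-EFCE, $K\le H$ | $mH^2\binom HK^2XA^{K+1}/\varepsilon^2$ | no |
| Same at $K=1$, with uninformative off-path advice | all $K$ | $mH^4XA^2/\varepsilon^2$ | no |
| Bai et al. (2022b), converted from the trigger gap | $K=1$ | $\mathrm{poly}(H)X^3A^3/\varepsilon^2$ | yes |
| **Theorems 5 and 6** | all $K$ | $HXA^2/\varepsilon^2$ | yes |
| **Theorem 7** (lower bound) | every $K\ge1$ | $HXA^2/\varepsilon^2$ | |

All rows use total rewards in $[0,1]$. The first three assume that every episode has exactly $H$ steps with $A$ actions each. In that model $H\le1+\log_2X$, and Theorem 7 gives the matching bound $\widetilde\Omega(XA^2/\varepsilon^2)$.

### 1.1 Related work

**Learning equilibria from bandit feedback.** External regret in IIEFGs is well understood (Kozuno et al., 2021; Bai et al., 2022a; Fiegel et al., 2023; Zhang, 2026). It gives the rate $XA/\varepsilon^2$, up to logarithms and factors of $H$, for the coarse case $K=0$. Bai et al. (2022b) obtain this rate for the trigger gap. That gap allows deviation at a single information set and action, and the general conversion to the $1$-EFCE gap loses a factor $XA$ in accuracy (Song et al., 2022).

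**Regret minimization over deviations.** Our algorithm combines several known ideas:

- the fixed-point template of Gordon et al. (2008), with fixed points computed top-down as in Farina et al. (2022);
- the view of deviations as policies in an auxiliary decision problem (Dudík and Gordon, 2009; Zhang, Farina and Sandholm, 2024);
- the balanced entropy of Fiegel et al. (2023), with implicit exploration (Neu, 2015).

Our sampling step is a tree version of the way bandit swap-regret algorithms credit a loss to their sub-learners (Blum and Mansour, 2007; Ito, 2020).

**Lower bounds for correlated equilibria.** Dagan et al. (2024) and Peng and Rubinstein (2024) prove swap-regret lower bounds using tree-structured adversaries. Such bounds do not constrain a learner who controls all players of a fixed game. Hart and Nisan (2018) use hidden paths to prove query lower bounds for exact or deterministic computation. Anagnostides et al. (2026) prove query lower bounds in concave games for outputs of bounded support. These results do not give the dependence on $A$ that we need. Our use of keys along a binary tree is in the spirit of the above adversaries and of pebbling constructions for verifiable lines (Bitansky et al., 2015).

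## 2 Preliminaries

**Games.** We consider finite $m$-player extensive-form games with chance and perfect recall. Player $i$ has $X_i$ information sets (*infosets*), each with between $2$ and $A_i$ actions. In an episode she makes between $1$ and $H$ decisions and receives a total reward in $[0,1]$. Her expected reward under $\pi$ is $V_i^\pi$. We write $X=\max_iX_i$ and $A=\max_iA_i$.

A game is *uniform* if each player always makes exactly $H$ decisions, with exactly $A_i$ actions each. This is the model of Song et al. (2022), after dividing their rewards by $H$.

**Decision trees.** A *decision tree* is a finite rooted tree whose internal nodes are decision nodes or observation nodes. A policy $\mu$ assigns to each decision node a distribution over its children. Its *sequence form* $\mu[u]$ is the product of these probabilities along the path to $u$. Sequence forms are exactly the nonnegative vectors that equal $1$ at the root, are copied to the children of observation nodes, and are split among the children of decision nodes. For a function $\ell$ on the leaves, put $\langle\mu,\ell\rangle=\sum_z\mu[z]\ell(z)$.

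Player $i$ faces a decision tree $\mathcal T$. Each infoset $x$ is a decision node whose children are the *sequences* $xa$, one for each action $a$. The root and the sequences are observation nodes. Their children are the infosets that can come next, together with one leaf if the episode can end there for her. Thus $\mathcal T$ has at most $X_iA_i$ leaves.

By perfect recall, the other players' policies $\pi_{-i}$ determine a vector $\ell\ge0$ such that, for every $\pi_i$ and every leaf $z$,

$$\mathbb E\big[\mathbf 1\{\text{she ends at }z\}(1-\text{reward})\big]=\pi_i[z]\,\ell(z).\tag{1}$$

In particular, $\langle\pi_i,\ell\rangle=1-V_i^\pi\in[0,1]$.

**Equilibria.** A *correlated policy* $\bar\pi$ is a distribution over product policies.

**Definition 1** ($K$-EFCE; Song et al., 2022). A modification $\psi\in\Phi_i^K$ acts on a policy $\pi_i$ as follows. At each infoset $x$ she reaches, the player is shown a recommendation drawn from $\pi_i(\cdot|x)$, provided she has disobeyed fewer than $K$ recommendations so far. She then takes an action determined by $x$ and by the recommendations shown. Call the resulting policy $\psi\diamond\pi_i$. A correlated policy $\bar\pi$ is an $\varepsilon$-approximate $K$-EFCE if

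$$\mathrm{Gap}_K(\bar\pi):=\max_i\max_{\psi\in\Phi_i^K}\mathbb E_{\pi\sim\bar\pi}\big[V_i^{(\psi\diamond\pi_i)\times\pi_{-i}}-V_i^\pi\big]\le\varepsilon .$$

The gap is nondecreasing in $K$, since a modification can ignore what it is shown.

**Feedback protocol.** Each player knows her own tree. In episode $t$ she chooses $\pi_i^t$ and observes her own trajectory and reward. The opponents may choose $\pi^t_{-i}$ as a function of all earlier episodes. The *$K$-EFCE regret* is

$$R_{i,K}^T=\max_{\psi\in\Phi_i^K}\sum_{t=1}^T\Big(V_i^{(\psi\diamond\pi_i^t)\times\pi_{-i}^t}-V_i^{\pi^t}\Big).$$

By definition, $\bar\pi=\mathrm{Unif}(\{\pi^t\}_{t\le T})$ satisfies $\mathrm{Gap}_K(\bar\pi)=\max_iR^T_{i,K}/T$.

A *centralized* algorithm knows all players' trees, chooses all their policies, and sees all their trajectories and rewards. After a fixed number of episodes it outputs an arbitrary correlated policy.

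## 3 The deviation tree

We fix a player and drop the index $i$. This section represents her modifications as policies on a single decision tree.

### 3.1 Definition of the deviation tree

A *trigger* of a node $u\in\mathcal T$ is a sequence $xb$ such that the path to $u$ takes an action other than $b$ at $x$. Let $\mathrm{Tr}(u)$ be the set of triggers of $u$. The symbol $\circ$ will mean that no deviation has occurred.

**Definition 2** (Deviation tree). The tree $\mathcal D$ has a node $(u,\tau)$ for each $u\in\mathcal T$ and $\tau\in\mathrm{Tr}(u)\cup\{\circ\}$, and a node $\langle x,b\rangle$ for each sequence $xb$. Its root is $(\mathrm{root},\circ)$.

1. For an infoset $x$, the node $(x,\circ)$ is an observation node with children $\langle x,b\rangle$.
2. The node $\langle x,b\rangle$ is a decision node. Action $b$ leads to $(xb,\circ)$, and an action $a\ne b$ leads to $(xa,xb)$.
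3. Every other node $(u,\tau)$ is of the same kind as $u$. Its children are $(u',\tau)$, for the children $u'$ of $u$.

Let $N$ be the number of leaves of $\mathcal D$. Then

$$N\le XA\,(1+H(A-1))\le HXA^2 .$$

For a policy $\mu$ on $\mathcal T$, put $w_\mu(u,\circ)=\mu[u]$ and $w_\mu(u,\tau)=\mu[\tau]$ for $\tau\ne\circ$. A policy $\phi$ on $\mathcal D$ acts on $\mu$ by

$$(\phi\mu)[u]=\sum_{\tau\in\mathrm{Tr}(u)\cup\{\circ\}}\phi[u,\tau]\,w_\mu(u,\tau).\tag{2}$$

This expression is linear in each of the two sequence forms.

### 3.2 Properties of the deviation tree

**Proposition 3** (Fixed points). *The vector $\phi\mu$ is a sequence form on $\mathcal T$. For every $\phi$, a policy $\mu$ with $\phi\mu=\mu$ exists and can be computed in $O(HXA^2+XA^3)$ arithmetic operations.*

Fix a default action at each infoset. A pure policy $\pi$ is *reduced* if it takes the default action at every infoset $x$ with $\pi[x]=0$. The next statement is the observation of von Stengel and Forges (2008) in our notation.

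**Proposition 4** (All values of $K$). *For every $0\le K\le\infty$ and $\psi\in\Phi^K$, there is a pure policy $\phi$ on $\mathcal D$ such that $(\psi\diamond\pi)[z]=(\phi\pi)[z]$ for all reduced $\pi$ and all leaves $z$.*

Both proofs are in Appendix B.

## 4 Learning $K$-EFCE from bandit feedback

**Algorithm description.** Let $N(u)$ be the number of leaves of $\mathcal D$ below $u$, and give each edge $u\to u'$ the weight $N(u')/N(u)$. The weights at decision nodes define a policy $\phi^\star$. Let $p^\star[y]$ be the product of the weights at observation nodes along the path to a leaf $y$. For every policy $\phi$ on $\mathcal D$, put $q_\phi(y)=p^\star[y]\phi[y]$. Then

$$\sum_yq_\phi(y)=1,\qquad p^\star[y]\,\phi^\star[y]=1/N.\tag{3}$$

**Algorithm 1** (Balanced Deviation FTRL, with learning rate $\eta$). For $t=1,\dots,T$:

1. Let $\phi^t$ minimize $\eta\sum_{s<t}\langle\phi,\widehat L^s\rangle+\sum_yq_\phi(y)\log q_\phi(y)$ over policies on $\mathcal D$.
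2. Compute $\mu^t$ with $\phi^t\mu^t=\mu^t$.
3. Draw an action from $\mu^t$ independently at each infoset. Reset to the default the actions at infosets that this pure policy does not reach. Call the result $\pi^t$.
4. Play $\pi^t$ for one episode, and observe the leaf $z^t$ and the reward $r^t$.
5. Draw $\tau^t=\tau$ with probability $\phi^t[z^t,\tau]\,w_{\mu^t}(z^t,\tau)/\mu^t[z^t]$, and put $y^t=(z^t,\tau^t)$.
6. Set $\displaystyle\widehat L^t(y)=\frac{\mathbf 1\{y=y^t\}(1-r^t)}{\phi^t[y]+\eta/p^\star[y]}$ for every leaf $y$ of $\mathcal D$.

The probabilities in step 5 sum to one by (2) and the fixed-point equation. Step 1 takes one pass over $\mathcal D$ (Appendix C.1), so each episode costs $O(HXA^2+XA^3)$ operations.

**Theoretical guarantee.**

**Theorem 5** ($K$-EFCE regret). *Let $\delta\in(0,1)$, $\iota=\log(3N/\delta)$ and $\eta=\sqrt{\iota/(NT)}$. Against arbitrary adaptive opponents, with probability at least $1-\delta$, Algorithm 1 satisfies*

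$$R_{i,K}^T\le7\sqrt{NT\iota}\le7\sqrt{HX_iA_i^2T\iota}\qquad\text{for all }0\le K\le\infty .$$

A union bound over the players gives our improvement of the main theorem of Song et al.

**Theorem 6** (Learning $K$-EFCE from bandit feedback). *Let all players run Algorithm 1 independently, with confidence parameter $\delta/m$, for*

$$T\ \ge\ 49\max_i\ HX_iA_i^2\,\log\!\big(3mHX_iA_i^2/\delta\big)\big/\varepsilon^2$$

*episodes. With probability at least $1-\delta$, the empirical distribution of play is an $\varepsilon$-approximate $K$-EFCE for every $0\le K\le\infty$.*

With rewards in $[0,1]$ *per step*, as in Song et al., this is $\widetilde O(H^3XA^2/\varepsilon^2)$ episodes. Their bound in these units is $\widetilde O(mH^4\binom H{K\wedge H}^2XA^{K\wedge H+1}/\varepsilon^2)$. Our output is the distribution of the policies actually played.

**Proof overview.** At a fixed point, the pair $(y^t,r^t)$ carries the same loss signal as a trajectory of $\phi^t$ in $\mathcal D$. One real episode therefore serves all deviations at once, and no player has to stand still. We regularize only the distribution over leaves, so the regret depends on $\mathcal D$ only through $N$. The proof is in Appendix C.

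## 5 A matching lower bound

**Theoretical guarantee.**

**Theorem 7** (Lower bound). *There are absolute constants $c,C>0$ for which the following holds. Let $H\ge1$ and $A\ge2$, and consider either setting:*

*(a) general games, with $X\ge H$ and $HA\ge C$; put $\Lambda=HXA^2$ and $\lambda=\log(HA)$;*

*(b) uniform games, with $X\ge\sum_{h<H}A^h$ (the sum starting at $h=0$) and $A\ge C$; put $\Lambda=XA^2$ and $\lambda=H\log A$.*

*Let $K\ge1$, $m\ge C\lambda^5$ and $0<\varepsilon\le c/\lambda^4$. Suppose a centralized algorithm outputs an $\varepsilon$-approximate $K$-EFCE with probability at least $2/3$ in every $m$-player game of that setting with at most $X$ infosets and $A$ actions per player. Then it plays at least*

$$\frac{c\,\Lambda}{\lambda^{17}\varepsilon^2}$$

*episodes.*

In (b) we have $\lambda\le\log(XA)$ and $H\le1+\log_2X$. Theorems 6 and 7 therefore match up to logarithmic factors in both settings. Since a regret bound yields a self-play guarantee, Theorem 5 is also optimal up to such factors.

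Some restriction on $\varepsilon$ is necessary. For $H=X=1$ and fixed $\varepsilon$, the algorithm of Peng and Rubinstein (2024) uses only $mA\,\mathrm{polylog}(mA)$ payoff queries.

**The search game.** We first describe a one-shot game. For an integer $d\ge2$, set

$$\beta=\frac1{2d},\qquad\alpha=\frac1{32d^2},\qquad\theta=\frac{\alpha^2}{32},\qquad k=\frac8\theta=2^{18}d^4 .$$

Let $n\ge k$ be an integer. There are $M=\lceil\theta^{-1}\log(32\cdot4^dn)\rceil$ players, so $\theta M\ge8$.

Take a complete binary tree of depth $d$, and call its $2^d$ leaves *tips*. An internal node $v$ has left child $v0$ and right child $v1$. Order all nodes by in-order traversal: left subtree, then the node, then right subtree. Write $v^-$ for the predecessor of $v$, and $v_{\rm last}$ for the rightmost tip.

Each player chooses one *option*, of one of three kinds:

- a *gate* $(v,\sigma)$, with $v$ internal and $\sigma\in[k]$;
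- a tip $v$;
- a *pool* option $\sigma\in[n]$.

Each player $i$ has a hidden *key* $s_i(v)$ for each node $v$. It lies in $[k]$ if $v$ is internal and in $[n]$ if $v$ is a tip. She is *at* $v$ if she chooses a gate of $v$ or the tip $v$. She *holds her key* for $v$ if she chooses the gate $(v,s_i(v))$ when $v$ is internal, or the pool option $s_i(v)$ when $v$ is a tip.

For a profile $o$ of options, let $M\rho(v)$ be the number of players at $v$, and let $Mg(v)$ be the number holding their key for $v$. Put

$$\hat g(v)=\max\{g(v)-\theta,0\}.$$

The node $v$ is *open* if $\hat g(v)>0$, and *closed* otherwise. For the first node we use the convention $\hat g(v^-)=1$. Define

$$f(\mathrm{root})=\beta,\qquad f(v1)=(1-\beta)\hat g(v),\qquad f(v0)=(1-\beta)(\rho(v)-\hat g(v)),\qquad D=f-\rho,$$

$$W(v)=\begin{cases}\max\{\hat g(v),\hat g(v^-)\}&v\text{ internal},\\ \rho(v)\min\{\hat g(v^-),\,(\rho(v)-\hat g(v))_+\}&v\text{ a tip}.\end{cases}$$

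The *score* of an option $a$ for player $i$ is

$$U_i(a;o)=\begin{cases}D(v)-W(v)\mathbf 1\{\sigma\ne s_i(v)\}&a\text{ is the gate }(v,\sigma),\\ D(v)&a\text{ is the tip }v,\\ \sum_{\text{tips }v}W(v)\mathbf 1\{\sigma=s_i(v)\}&a\text{ is the pool option }\sigma.\end{cases}\tag{4}$$

Her utility is $U_i(o_i;o_{-i})$. This is (4) with player $i$ omitted from all counts, which are still normalized by $M$. All scores lie in $[-2,1]$.

The term $D$ makes the players flow down the tree, turning right where they hold their keys and left elsewhere. The term $W$ makes a key worth holding once the preceding node is open.

**Two deviations.** Let $\mathrm{ent}_i(v)$ be the gate $(v,s_i(v))$ if $v$ is internal, and the tip $v$ otherwise.

- *Restart* sends every option to $\mathrm{ent}_i(\mathrm{root})$.
- *Advance*, written $\mathrm{adv}_i$, sends a gate $(v,\sigma)$ to $\mathrm{ent}_i(v1)$ if $\sigma=s_i(v)$, and to $\mathrm{ent}_i(v0)$ otherwise. It sends a tip $v$ to the pool option $s_i(v)$, and fixes every pool option.

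Their average gain is

$$G(o)=\frac1M\sum_{i=1}^M\Big[\beta\,U_i(\mathrm{ent}_i(\mathrm{root});o_{-i})+(1-\beta)\,U_i(\mathrm{adv}_i(o_i);o_{-i})-U_i(o_i;o_{-i})\Big].$$

**Lemma 8** (Pointwise gain). *For all keys and every profile $o$,*

$$G(o)\ \ge\ 16\theta\cdot\mathbf 1\{v_{\rm last}\text{ is closed in }o\}-3\theta .$$

**Proof overview.** Lemma 8 holds for every pure profile, so correlation cannot help: every approximate equilibrium opens $v_{\rm last}$ with constant probability. On the other hand, rewards reveal nothing about the keys of $v$ unless $v$ or $v^-$ is open, and random guessing almost never opens a node. The learner must therefore pass all $2^d$ tips. At each tip, players must search a pool of $n$ noisy options.

A tree with $H$ infosets has room for $n\approx HA$ and $2^d\approx HA/\log^4(HA)$. Taking $X/H$ independent copies gives the rate $HXA^2/\varepsilon^2$. The proof is in Appendix D.

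## 6 Conclusion

For every $K\ge1$, learning a $K$-EFCE from bandit feedback has minimax sample complexity $\widetilde\Theta(HXA^2/\varepsilon^2)$, and an uncoupled no-regret algorithm attains it. In uniform games, allowing one informed deviation costs a factor of $A$ relative to $K=0$, and allowing more costs nothing further.

Our lower bound does not cover a fixed number of players, and we have not optimized its logarithmic factors. Our algorithm, like that of Song et al., needs each player to know her own tree. It also makes no claim about counterfactual refinements, which require off-path recommendations to be optimal.

# Appendix

## A Technical tools

We use the following standard facts.

**Azuma–Hoeffding.** Let $Y_1,\dots,Y_T$ be adapted random variables in a fixed interval of length $b$. With probability at least $1-\delta$, their sum exceeds the sum of their conditional means by at most $b\sqrt{T\log(1/\delta)/2}$. The same holds for the opposite direction.

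**Pinsker.** For every event $E$, $\mathrm{KL}(\mathbb Q\|\mathbb P)\ge2(\mathbb P(E)-\mathbb Q(E))^2$.

**Bernoulli divergence.** If $b\in[1/4,3/4]$, then

$$\mathrm{KL}(\mathrm{Ber}(a)\|\mathrm{Ber}(b))\le\frac{(a-b)^2}{b(1-b)}\le\frac{16}3(a-b)^2.$$

**Binomial tail.** With $k=8/\theta$ and $l=\lceil\theta M\rceil$,

$$\Pr\big(\mathrm{Bin}(M,1/k)\ge\theta M\big)\le\binom Ml k^{-l}\le(e/8)^l\le e^{-\theta M}.\tag{5}$$

## B Proofs for Section 3

### B.1 Proof of Proposition 3

The vector $\phi\mu$ is nonnegative and equals $1$ at the root. Every term of (2) is unchanged on passing from an observation node to a child. At an infoset $x$,

$$(\phi\mu)[xa]=\phi[x,\circ]\sum_b\mu[xb]\,\phi(a\mid\langle x,b\rangle)+\sum_{\tau\in\mathrm{Tr}(x)}\phi[xa,\tau]\,\mu[\tau].\tag{6}$$

Summing over $a$ gives $\phi[x,\circ]\mu[x]+\sum_{\tau\in\mathrm{Tr}(x)}\phi[x,\tau]\mu[\tau]=(\phi\mu)[x]$. So $\phi\mu$ is a sequence form.

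We construct a fixed point from the root downwards. Suppose $\mu$ is defined at all infosets strictly above $x$, and $(\phi\mu)[x]=\mu[x]$. The second sum in (6) is then known. By the computation just made, (6) is an affine map from the set of nonnegative vectors $(\mu[xb])_b$ with sum $\mu[x]$ to itself.

If $\mu[x]=0$, take the zero vector and an arbitrary local policy. Otherwise, rescaling turns this map into a Markov chain on the actions at $x$, and we take a stationary distribution. This costs $O(HA^2+A^3)$ operations per infoset. ∎

### B.2 Proof of Proposition 4

Attach a list of recommendations to each decision node of $\mathcal D$.

- At $\langle x,b\rangle$, the list consists of the actions leading to $x$, followed by $b$.
- At $(x,x'b)$, it consists of the actions leading to $x'$, then $b$, then the default actions at the later infosets on the path, up to and including $x$.

Let $\phi$ take the action that $\psi$ takes at $x$ when these are the recommendations, showing $\psi$ only the prefix it is allowed to see.

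Fix a reduced $\pi$ and a leaf $z$. Let $\tau$ be the sequence at which $\pi$ first leaves the path to $z$, or $\tau=\circ$ if it never does. Then $w_\pi(z,\tau)=1$, and all other weights $w_\pi(z,\cdot)$ vanish. Hence $(\phi\pi)[z]=\phi[z,\tau]$.

Because $\pi$ is reduced, its recommendations along the path to $z$ are exactly the lists attached to the decision nodes on the path to $(z,\tau)$. So $\psi\diamond\pi$ takes all the actions leading to $z$ if and only if $\phi[z,\tau]=1$. ∎

## C Proofs for Section 4

### C.1 The regularized update

By the chain rule for entropy, step 1 is solved by backward induction. At a leaf, put $F(y)=\eta\sum_{s<t}\widehat L^s(y)/p^\star[y]$. At an observation node, put

$$F(u)=\sum_{u'}\frac{N(u')}{N(u)}\Big(F(u')+\log\frac{N(u')}{N(u)}\Big).$$

At a decision node, put $F(u)=-\log\sum_{u'}e^{-F(u')}$ and $\phi^t(u'|u)=e^{F(u)-F(u')}$. All sums run over the children of $u$. In particular, $\phi^t[y]>0$ for every leaf $y$.

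**Lemma C.1.** *For every policy $\phi$ on $\mathcal D$,*

$$\sum_t\langle\phi^t-\phi,\widehat L^t\rangle\le\frac{\log N}\eta+\frac{\eta N}2\sum_t\langle\phi^\star,\widehat L^t\rangle .$$

*Proof.* Write $q^t=q_{\phi^t}$ and $h^t(y)=\widehat L^t(y)/p^\star[y]$, so that $q_\phi\cdot h^t=\langle\phi,\widehat L^t\rangle$. Let

$$\Psi_t(q)=\eta\sum_{s<t}q\cdot h^s+\sum_yq(y)\log q(y).$$

The vector $q^t$ has full support and minimizes $\Psi_t$ over the convex set $\{q_\phi\}$. First-order optimality gives $\Psi_t(q)\ge\Psi_t(q^t)+\mathrm{KL}(q\|q^t)$ on this set. Therefore

$$\begin{aligned}\Psi_{t+1}(q^{t+1})-\Psi_t(q^t)&\ge\mathrm{KL}(q^{t+1}\|q^t)+\eta\,q^{t+1}\cdot h^t\\&\ge-\log\sum_yq^t(y)e^{-\eta h^t(y)}\\&\ge\eta\,q^t\cdot h^t-\frac{\eta^2}2\sum_yq^t(y)h^t(y)^2 .\end{aligned}$$

The second line is the Gibbs variational inequality. The third uses $-\log s\ge1-s$ and $e^{-s}\le1-s+s^2/2$ for $s\ge0$.

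Since $q^t(y)h^t(y)=\phi^t[y]\widehat L^t(y)\le1$, the last sum is at most $\sum_yh^t(y)$. By (3), this equals $N\langle\phi^\star,\widehat L^t\rangle$. Now sum over $t$, and use $\Psi_1(q^1)\ge-\log N$ and $\Psi_{T+1}(q^{T+1})\le\eta\sum_tq_\phi\cdot h^t$. ∎

### C.2 Proof of Theorem 5

Put $B=\sqrt{NT\iota}$, so that $\eta NT=\iota/\eta=B$. If $T<N\iota$, the trivial bound $R^T_{i,K}\le T\le B$ suffices. Assume $T\ge N\iota$, so that $N\iota\le B$.

Let $\mathbb E_t$ condition on the past and on $\pi_{-i}^t$, and let $\ell^t$ be the vector in (1). The reset in step 3 does not change the sequence form, so $\mathbb E_t\pi^t[u]=\mu^t[u]$. Define

$$L^t(z,\tau)=w_{\mu^t}(z,\tau)\,\ell^t(z).$$

By (2) and Proposition 3, every $\phi$ satisfies

$$\langle\phi,L^t\rangle=\langle\phi\mu^t,\ell^t\rangle\in[0,1].\tag{7}$$

Let $\xi^t(y)=\mathbf 1\{y^t=y\}(1-r^t)$. For $y=(z,\tau)$, equation (1) and step 5 give

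$$\mathbb E_t\,\xi^t(y)=\mu^t[z]\ell^t(z)\cdot\frac{\phi^t[y]\,w_{\mu^t}(y)}{\mu^t[z]}=\phi^t[y]L^t(y).\tag{8}$$

If $\mu^t[z]=0$, the two ends of (8) both vanish by the fixed-point equation. Finally, write $\gamma(y)=\eta/p^\star[y]=\eta N\phi^\star[y]$.

**Step 1: overestimation.** Put $s=\gamma(y)\xi^t(y)/\phi^t[y]$. Since $\xi^t(y)\le1$, we have $\gamma(y)\widehat L^t(y)\le s/(1+s)\le\log(1+s)$. By (8),

$$\mathbb E_t\,e^{\gamma(y)\widehat L^t(y)}\le1+\gamma(y)L^t(y)\le e^{\gamma(y)L^t(y)}.$$

Apply Markov's inequality to the resulting supermartingale, and take a union bound over the $N$ leaves. With probability at least $1-\delta/3$, we get $\sum_t(\widehat L^t-L^t)(y)\le\iota\,p^\star[y]/\eta$ for all $y$. By (3),

$$\sum_t\langle\phi,\widehat L^t-L^t\rangle\le\iota/\eta=B\qquad\text{for all }\phi.\tag{9}$$

**Step 2: estimated regret.** On the same event, (7) and (9) give $\sum_t\langle\phi^\star,\widehat L^t\rangle\le T+B$. Lemma C.1 then yields

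$$\sum_t\langle\phi^t-\phi,\widehat L^t\rangle\le B+\frac B2+\frac{N\iota}2\le2B.\tag{10}$$

**Step 3: underestimation.** By (8) and (7),

$$\mathbb E_t\langle\phi^t,L^t-\widehat L^t\rangle=\sum_y\frac{\phi^t[y]L^t(y)\gamma(y)}{\phi^t[y]+\gamma(y)}\le\eta N\langle\phi^\star,L^t\rangle\le\eta N .$$

Also $\langle\phi^t,\widehat L^t\rangle\in[0,1]$. By Azuma–Hoeffding, with probability at least $1-\delta/3$,

$$\sum_t\langle\phi^t,L^t-\widehat L^t\rangle\le B+\sqrt{T\iota/2}\le2B.\tag{11}$$

**Step 4: the policies actually played.** For a pure $\phi$, the variable $\langle\pi^t-\phi\pi^t,\ell^t\rangle$ lies in $[-1,1]$. Its conditional mean is $\langle\mu^t-\phi\mu^t,\ell^t\rangle=\langle\phi^t-\phi,L^t\rangle$.

This variable depends on $\phi$ only through the vector $(\phi[y])_y\in\{0,1\}^N$. By Azuma–Hoeffding and a union bound, with probability at least $1-\delta/3$, every pure $\phi$ satisfies

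$$\sum_t\langle\pi^t-\phi\pi^t,\ell^t\rangle\le\sum_t\langle\phi^t-\phi,L^t\rangle+\sqrt{2T(N+\iota)} .$$

The last term is at most $2B$. By (9)–(11), the first term on the right is at most $5B$. Each $\pi^t$ is reduced, so Proposition 4 gives $R^T_{i,K}\le7B$ for every $K$. ∎

## D Proofs for Section 5

### D.1 Proof of Lemma 8

**Step 1: removing one player.** Omitting a player changes each of $\rho(v)$, $g(v)$ and $\hat g(v)$ by at most $1/M$, and changes $\rho$ in at most one coordinate. Hence $D(v)$ changes by at most $3/M$, and $W(v)$ changes by at most $1/M$ at an internal node. Since $\sum_v\rho(v)\le1$, the changes of $W$ over all tips total at most $1/M+2/M$.

Every score therefore changes by at most $4/M$. Let $\widetilde G$ be $G$ with $o$ in place of $o_{-i}$ in all scores. Then

$$G\ge\widetilde G-8/M\ge\widetilde G-\theta .$$

**Step 2: the three parts of the gain.** Let each player restart with probability $\beta$ and advance otherwise. Let $\rho'$ and $g'$ be the expected values of $\rho$ and $g$ afterwards. We split $\widetilde G$ according to the terms of (4).

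*The terms $D$.* We have $\rho'(\mathrm{root})=\beta$, $\rho'(v1)=(1-\beta)g(v)$ and $\rho'(v0)=(1-\beta)(\rho(v)-g(v))$. So $\rho'-f$ vanishes at the root, and is at most $\min\{g(v),\theta\}$ in absolute value at each child of $v$. Since $\sum_{v\text{ internal}}g(v)\le1$, this gives $\|\rho'-f\|_2^2\le2\theta$. The contribution of these terms is

$$(\rho'-\rho)\cdot D=\|D\|_2^2+(\rho'-f)\cdot D\ge\tfrac12\|D\|_2^2-\theta .$$

*The gate penalties.* After either deviation, every player at a gate holds her key. The contribution is $\sum_{v\text{ internal}}(\rho(v)-g(v))W(v)$.

*The pool bonuses.* Fix a tip $v$. Under advance, the players at $v$ move to their key for $v$, and those already holding it stay. So $g'(v)\ge(1-\beta)(\rho(v)+g(v))$. If $W(v)>0$, then $g(v)\le\rho(v)+\theta$. Since $\beta\le1/4$,

$$g'(v)-g(v)\ge(1-2\beta)\rho(v)-\theta\ge\tfrac12\rho(v)-\theta .$$

As $\sum_{\text{tips}}W(v)\le1$, the contribution is at least $\frac12\sum_{\text{tips}}\rho(v)W(v)-\theta$.

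Altogether $G\ge\frac12\Gamma-3\theta$, where

$$\Gamma=\sum_vD(v)^2+\sum_{v\text{ internal}}(\rho(v)-g(v))W(v)+\sum_{\text{tips }v}\rho(v)W(v).$$

Every summand is nonnegative, and $\alpha^2=32\theta$. It remains to prove that $\Gamma<\alpha^2$ forces $v_{\rm last}$ to be open. Assume from now on that every summand is less than $\alpha^2$.

**Step 3: a heavy path.** Walk down from the root, turning right at $v$ if $\hat g(v)>\alpha$ and left otherwise.

At a right turn, $W(v)>\alpha$, so $\rho(v)-g(v)<\alpha$. Since $\theta\le\alpha$, this gives

$$\hat g(v)\ge\rho(v)-2\alpha.\tag{12}$$

At a left turn, $\rho(v)-\hat g(v)\ge\rho(v)-\alpha$. Because $|D|<\alpha$ everywhere, in both cases the next node $v'$ satisfies $\rho(v')\ge(1-\beta)\rho(v)-3\alpha$. Also $\rho(\mathrm{root})\ge\beta-\alpha$. Using $(1-\beta)^d\ge1/2$, every node $v$ of the walk satisfies

$$\rho(v)\ge\beta(1-\beta)^d-(3d+1)\alpha\ge\frac1{4d}-4d\alpha=\frac1{8d}\ge8\alpha.\tag{13}$$

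**Step 4: the end of the path.** Let $z$ be the tip reached. If the walk never turned right, then $\hat g(z^-)=1$. Otherwise $z^-$ is the node of its last right turn, and (12) and (13) give $\hat g(z^-)\ge6\alpha$.

From $\rho(z)W(z)<\alpha^2$ and (13),

$$\min\{\hat g(z^-),(\rho(z)-\hat g(z))_+\}<64d^2\alpha^2=2\alpha .$$

The first entry is at least $6\alpha$, so the second is below $2\alpha$. Hence $\hat g(z)>6\alpha$, and $z$ is open.

Suppose $z\ne v_{\rm last}$. Let $v$ be the node of the last left turn, so that $v^-=z$. Then $W(v)\ge\hat g(z)>6\alpha$. Also $g(v)\le\alpha+\theta$, so $\rho(v)-g(v)\ge6\alpha$. The summand of $\Gamma$ at $v$ then exceeds $\alpha^2$, a contradiction. Thus $z=v_{\rm last}$. ∎

### D.2 Embedding the search game

Chance publicly draws a *type* $j$ uniformly from $[J]$. Each player then selects an option by walking through her own copy of a tree, without observing anyone else.

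*Setting (a).* The tree is a chain of $H$ infosets. At each of the first $H-1$, one action continues and the other $A-1$ exit. At the last, all $A$ actions exit. Put

$$S=\lfloor(H(A-1)+1)/2\rfloor,\qquad J=\lfloor X/H\rfloor .$$

Assign the earliest exits to the gates, in order of depth, and the next exits to the tips. All remaining exits form the pool.

*Setting (b).* The tree is the complete $A$-ary tree of depth $H$. Put

$$S=\lfloor A/2\rfloor,\qquad J=\Big\lfloor X\Big/\sum_{h=0}^{H-1}A^h\Big\rfloor .$$

Each gate or tip is one action at the root, after which the player's actions are irrelevant. Each leaf below the other root actions is a pool option.

In both settings, let $d$ be the largest integer with $2^{19}d^42^d\le S$. For $C$ large enough, $d\ge2$. There are at most $2k2^d\le S$ gates and tips, so they fit, and the pool has size $n\ge S\ge k$. Moreover, $n\ge HA/4$ in (a) and $n\ge A^H/2$ in (b). Consequently,

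$$JnS=\Omega(\Lambda),\qquad2^d=\Omega(S/\lambda^4),\qquad\theta=\Omega(\lambda^{-4}),\qquad M=O(\lambda^5).\tag{14}$$

For suitable $c$ and $C$, the hypotheses of Theorem 7 give $M\le m$ and

$$\Delta:=\varepsilon/\theta\le1/8 .$$

The other $m-M$ players receive reward zero and affect nobody.

Each type has its own keys. At the end of the episode, the players $i\le M$ receive independent Bernoulli rewards with means

$$\tfrac12+\Delta\,U_i(o_i;o_{-i})\in[\tfrac14,\tfrac34].$$

If deterministic rewards are required, an unobserved chance move can supply this noise.

**Lemma D.1.** *Suppose $\mathrm{Gap}_K(\bar\pi)\le\varepsilon$ for some $K\ge1$. Draw a uniform type, and then a profile from $\bar\pi$ for that type. Then $v_{\rm last}$ is open with probability at least $3/4$.*

*Proof.* Restart ignores all recommendations, so it belongs to $\Phi_i^1$. Advance also belongs to $\Phi_i^1$, for the following reasons.

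- In (a), the player obeys until she is told to exit. Her target exit lies at the same infoset or a later one, so she can reach it without further advice.
- In (b), she obeys throughout if the root recommendation leads to the pool. Otherwise she moves to her target without further advice.

Both modifications can use the keys of the observed type. They do not affect the other players' options, since nobody observes her actions.

The gap is at least any average of the gains of such modifications. Hence $\Delta\theta=\varepsilon\ge\mathrm{Gap}_1(\bar\pi)\ge\Delta\,\mathbb E\,G(o)$. Lemma 8 now gives $16\Pr(v_{\rm last}\text{ closed})-3\le1$. ∎

### D.3 Proof of Theorem 7

Draw all keys independently and uniformly. We may let the algorithm see the type $j_t$ and then choose the profile $o^t$ directly, since this only strengthens it. Let $T$ be its number of episodes.

After it stops, draw for each type $j$ a profile $o_j^{\rm out}$ from its output. Let $\mathbb P$ be the joint law of the keys and the transcript, including these profiles. By Lemma D.1,

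$$\frac1J\sum_j\mathbb P\big(v_{\rm last}\text{ is open in }o_j^{\rm out}\big)\ge\frac23\cdot\frac34=\frac12 .$$

**Step 1: a rarely visited tip.** Let $\rho^t$ be the vector $\rho$ for the profile $o^t$. It does not depend on the keys. For a type $j$ and a tip $v$, put

$$Z_{j,v}=\sum_t\mathbf 1\{j_t=j\}\rho^t(v).$$

These $J2^d$ quantities sum to at most $T$. So at most a quarter of them exceed $Z^\star=4T/(J2^d)$. By averaging, there is a fixed pair $(j,v)$ for which

$$E=\{Z_{j,v}\le Z^\star\text{ and }v_{\rm last}\text{ is open in }o_j^{\rm out}\}\quad\text{has}\quad\mathbb P(E)\ge\tfrac14 .$$

Modify the algorithm so that it halts, with no output, just before any episode that would push $Z_{j,v}$ above $Z^\star$. Now $E$ is the event that it produces an output and $v_{\rm last}$ is open in $o_j^{\rm out}$. Its probability is unchanged, and $Z_{j,v}\le Z^\star$ always holds.

**Step 2: a reference law.** Call a node *late* if it equals $v$ or follows $v$ in the in-order traversal. Define $\mathbb Q$ by running the modified algorithm with the same distribution of keys, but with one change to the rewards. For type $j$, compute the scores with $\hat g$ and $W$ replaced by zero at every late node. Call the new scores $U_i'$. They still lie in $[-2,1]$.

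The scores $U_i'$ do not involve the type-$j$ keys of late nodes. Under $\mathbb Q$, these keys are therefore independent of the transcript. Since $n\ge k$, each player holds her key for a given late node with conditional probability at most $1/k$, independently of the other players.

By (5), a given late node is open in a given type-$j$ profile with conditional probability at most $e^{-\theta M}$. Here openness is always defined by the true keys. In particular,

$$\mathbb Q(E)\le e^{-\theta M}\le\tfrac1{20}.$$

**Step 3: the divergence.** Consider an episode of type $j$, and suppose that no late node is open in $o^t$. Then none is open after omitting a player. So $\hat g$ vanishes at all late nodes, and $W$ vanishes at all late nodes other than $v$. The only difference between the two utilities is the pool bonus of $v$:

$$|U_i-U_i'|(o_i^t;o_{-i}^t)\le\rho^t(v)\,\mathbf 1\{o_i^t\text{ is the pool option }s_i(v)\}.$$

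Given the transcript, this indicator has $\mathbb Q$-probability at most $1/n$.

If some late node is open, the difference is at most $3$. There are fewer than $2^{d+1}$ nodes, so this has conditional probability at most $2^{d+1}e^{-\theta M}$.

The algorithm, the keys and the types are generated by the same rules under both laws. In the chain rule for KL divergence, only the rewards in episodes of type $j$ contribute. The expected number of these episodes is at most $T/J$. Using $\rho^t(v)^2\le\rho^t(v)$, we obtain

$$\mathrm{KL}(\mathbb Q\|\mathbb P)\le\frac{16}3\Delta^2M\Big(\frac{Z^\star}n+\frac TJ\cdot9\cdot2^{d+1}e^{-\theta M}\Big)\le\frac{27\,\Delta^2MT}{J\,2^d\,n}.$$

The last inequality uses $e^{\theta M}\ge32\cdot4^dn$.

**Step 4: conclusion.** Pinsker's inequality gives $\mathrm{KL}(\mathbb Q\|\mathbb P)\ge2(\frac14-\frac1{20})^2=\frac2{25}$. Substituting $\Delta=\varepsilon/\theta$ and using (14),

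$$T\ \ge\ \frac{J\,2^d\,n\,\theta^2}{340\,M\,\varepsilon^2}\ =\ \Omega\Big(\frac{\Lambda}{\lambda^{17}\varepsilon^2}\Big).\qquad∎$$
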